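\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\PA}{\mathbb{P}_{\mathsf{A}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\dive}{\operatorname{div}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Frob}{\mathrm{F}}
\newcommand{\Aug}{\mathrm{Aug}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fs}{\mathfrak{s}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
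\newtheorem{definition}{Definition}
\newtheorem{assumption}{H\hspace{-3pt}}

\title{Optimal Non-Asymptotic Error Estimation\\ for Data-Augmented Precision Matrix Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Morisset, Hardy and Durmus proposed an estimate of the quadratic error of a precision matrix estimator computed from an augmented dataset. Their guarantee is informative only if the covariance added by the augmentation is nearly deterministic and nearly commutes with the unknown population covariance. When the dimension $d$ and the sample size $n$ are comparable, its accuracy is at best of order $\sqrt{\log n/n}$. We construct a different estimate, based on the Stein--Haff identity, which needs no commutation and allows zero ridge regularization. For linear images of independent sub-Gaussian variables, it has accuracy $1/\sqrt{nd}$ and sub-Gaussian deviations. This holds for generators whose covariance is a smooth function of the sample covariance, and for noisy linear transformations of the individual samples. A lower bound, valid for every augmentation scheme, shows that the rate and the shape of the tail are optimal.
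\end{abstract}

\section{Introduction}

Let $X=[X_1,\dots,X_n]\in\R^{d\times n}$ have independent centered columns with covariance $\Sigma$, and let $C_X=n^{-1}XX^\top$. When $d$ is a sizeable fraction of $n$, the matrix $C_X^{-1}$ is a poor estimator of the precision matrix $\Sigma^{-1}$. One remedy is shrinkage. Another is data augmentation (DA), which appends artificial samples $G\in\R^{d\times m}$, obtained by transforming the observations (TDA) or by drawing from a generator fitted to them (GDA). With $N=n+m$, the resulting estimator and its error are
\begin{equation}\label{eq:R}
R_\Aug=\big(N^{-1}\{XX^\top+GG^\top\}+\lambda\Id\big)^{-1},\qquad \cE_\Aug=d^{-1}\|R_\Aug-\Sigma^{-1}\|_\Frob^2 .
\end{equation}
To choose $\lambda$, $m$ or the scheme itself, one needs to estimate $\cE_\Aug$ from the data.

Morisset, Hardy and Durmus \cite{MHD} studied this problem when, given $X$, the columns of $G$ are i.i.d.\ and concentrated, with covariance $\beta C_X+\Lambda_G(X)$. Their main result \cite[Theorem 2]{MHD} also assumes that the law of $G$ is Lipschitz and stable in $X$. It gives an estimate, computable up to an additive constant, whose distance to $\cE_\Aug$ exceeds $t+\Delta_0$ with probability $O(n\exp(-cN\min\{t,t^2\}))$. Up to factors that diverge as $\lambda\to0$,
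\begin{equation}\label{eq:old}
\Delta_0=\frac1n+\frac{\E\|\Lambda_G(X)-\bar\Lambda_G\|_\Frob}{\sqrt d}+\frac{\|\Sigma\bar\Lambda_G-\bar\Lambda_G\Sigma\|_\Frob}{\sqrt d},\qquad \bar\Lambda_G=\E\Lambda_G(X).
\end{equation}
The last two terms can be of order one. The last one also depends on the unknown eigenvectors of $\Sigma$, and the conclusion of \cite{MHD} singles it out as the condition on practical use.

The contributions of the present paper are the following.
\begin{itemize}
\item In Section~\ref{sec:shrink}, we estimate the error of shrinkage towards an arbitrary target with accuracy $1/\sqrt{nd}$. The tool is a sub-Gaussian deviation bound for the Stein--Haff formula that holds for non-Gaussian data.
\item In Section~\ref{sec:da}, we prove the main result, Theorem~\ref{thm:main}. It removes the commutator in \eqref{eq:old}. It removes the fluctuation term whenever the generator depends smoothly on $C_X$, and otherwise replaces it by a weaker norm. It improves the deviations from $\sqrt{\log n/n}$ to $1/n$ when $d\asymp n\asymp m$, allows $\lambda=0$, and leaves no unknown additive constant. For Gaussian data, Lipschitz dependence on $X$ suffices to remove both terms (Theorem~\ref{thm:gauss}).
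\item In Section~\ref{sec:lower}, we prove a matching lower bound.
\end{itemize}

\paragraph{Notation and convention.}
We write $\|\cdot\|_q$ for the Schatten norms, so that $\|\cdot\|_2=\|\cdot\|_\Frob$ and $\|\cdot\|_\infty=\|\cdot\|_\op$. We set $\langle A,B\rangle=\tr(A^\top B)$ and $\sym(A)=A+A^\top$. The $r$-th derivative of a map $F$ is $\D^rF[H_1,\dots,H_r]$. The set of symmetric $d\times d$ matrices with spectrum in $(1/K,K)$ is $\mathsf S_K$. The letter $\xi$ denotes an auxiliary $d\times n$ standard Gaussian matrix, and $\E_\xi$ integrates over $\xi$ alone. The assumptions involve two numbers $K,L\ge2$. The constants $C,c>0$ may change from line to line. They depend only on $K$ and $L$, and $C$ and $1/c$ grow at most polynomially in $L$.

\subsection{Related work}

\textbf{Data Augmentation.}
The link between noise injection and regularization goes back to \cite{Bishop}. The closest work to ours is \cite{MHD}, from which we take the problem and the idea of first integrating out the generated samples conditionally on $X$. The same authors \cite{MDH} later described the test error of augmented random feature regression in terms of population quantities, with an error of order $n^{-1/2+o(1)}$. For Gaussian data, \cite{CCV} uses a Stein-type correction to tune covariance estimators built from a generative flow.

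\textbf{Precision Matrix Estimation.}
Unbiased risk estimation for Wishart matrices is due to Stein and Haff \cite{Haff}. Ridge-type and linear shrinkage estimators are studied in \cite{KI,BGP}, and our estimate of $d^{-1}\tr\Sigma^{-2}$ agrees to first order with the one that follows from \cite{BGP}. The variance of Stein's formula under Gaussian noise is analyzed in \cite{BZ}, and its bias in non-Gaussian mean estimation in \cite{FGRS}. The formula \eqref{eq:H} below is therefore classical. What we add is its optimal concentration for non-Gaussian data and its use for DA.

\textbf{Random Matrix Theory.}
Quantitative deterministic equivalents are proved in \cite{LC,Chouard}, and Appendix~\ref{app:equiv} follows their leave-one-out argument. Stark and D\"ornemann \cite{SD} obtain the rate $O_\Prob(1/n)$ for normalized weighted traces of $(C_X+\lambda\Id)^{-1}$ under four moments, and use it to tune precision estimators for a different loss. Thus, without augmentation and with a scalar target, the rate $1/n$ in probability is not new. Our smoothness class is a finite-dimensional version of the one of Jekel, Li and Shlyakhtenko \cite{JLS}. They also compute divergences by inserting a semicircular variable, which is the role of $\xi$ here.

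\section{Inverse covariance estimation using shrinkage with a general target}\label{sec:shrink}

We begin without augmentation, since this case already contains the main idea. For a deterministic matrix $\bD\succeq0$, let
\[
R_X=(C_X+\bD)^{-1},\qquad \cE_X=d^{-1}\|R_X-\Sigma^{-1}\|_\Frob^2 .
\]
The assumptions on the data are those of \cite[Section 2]{MHD}, with the constants gathered in $K$.

\begin{assumption}[Data]\label{H1}
$X=\Sigma^{1/2}Z$ with $\Sigma\in\mathsf S_K$. The entries of $Z$ are independent and centered, have unit variance, and satisfy $\E\exp(Z_{ki}^2/K^2)\le2$.
\end{assumption}

\begin{assumption}[Conditioning]\label{H2}
$d\le n$, and there is an event $\mathsf A$, determined by $X$, such that $C_X\in\mathsf S_K$ on $\mathsf A$ and $\Prob(\mathsf A^c)\le Ke^{-n/K}$.
\end{assumption}

We write $\PA(\cdot)=\Prob(\cdot\cap\mathsf A)$. A bound on $\PA$ becomes a bound on $\Prob$ after adding $Ke^{-n/K}$. Our estimates are defined arbitrarily where their formulas make no sense, which happens only outside $\mathsf A$.

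The difficult term in the expansion of $\cE_X$ is $d^{-1}\tr(\Sigma^{-1}R_X)$. In \cite{MHD} it is handled, up to scalar factors, through
\[
\tr\big(\Sigma^{-1}(\Sigma+\bD)^{-1}\big)=\tr(\Sigma^{-1}\bD^{-1})-\tr\big((\Sigma+\bD)^{-1}\bD^{-1}\big).
\]
This holds for commuting matrices but fails in general. For $\Sigma=\left(\begin{smallmatrix}1&0\\0&2\end{smallmatrix}\right)$ and $\bD=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, the two sides are $1/2$ and $17/33$. We therefore change the estimate. For a $d\times d$ matrix $T$ depending differentiably on $X$, define the Stein--Haff functional
\begin{equation}\label{eq:H}
\cH(T)=\frac1{nd}\dive_X\big(TC_X^{-1}X\big)
=\frac{n-d-1}{nd}\tr(TC_X^{-1})+\frac1{nd}\E_\xi\big\langle\xi,\D_XT[\xi]\,C_X^{-1}X\big\rangle .
\end{equation}
The expectation is that of a quadratic form in $\xi$, so it is a finite sum over the $nd$ coordinate directions. In particular (see Appendix~\ref{app:stein}),
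\begin{equation}\label{eq:HR}
\cH(R_X)=\frac{(n-d-1)\tr(R_XC_X^{-1})-(\tr R_X)^2-\tr R_X^2}{nd}.
\end{equation}
We estimate $d^{-1}\tr\Sigma^{-2}$ and $\cE_X$ by
\[
\hat\tau=\frac{n-d-1}{n}\cdot\frac{(n-d-2)\tr C_X^{-2}-(\tr C_X^{-1})^2}{nd},\qquad
\hat\cE_X=\frac1d\tr R_X^2-2\cH(R_X)+\hat\tau .
\]

\begin{theorem}\label{thm:shrink}
Assume H\ref{H1} and H\ref{H2}. For every $\bD\succeq0$ and $t\in[0,1]$,
\[
\PA\big(|\hat\cE_X-\cE_X|\ge t\big)\le Ce^{-c\,nd\,t^2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:stein}. It shows that $\cH(T)$ estimates $d^{-1}\tr(\Sigma^{-1}T)$ for every $T$ in the following class.

\begin{definition}\label{def:reg}
A $C^5$ matrix-valued map $F$, defined on an open subset of a linear space of matrices, is $L$-regular if at every point $\|F\|_\op\le L$ and
\begin{equation}\label{eq:reg}
\|\D^rF[H_1,\dots,H_r]\|_q\le L\prod_{l=1}^r\|H_l\|_{q_l}
\end{equation}
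for all $1\le r\le5$ and all $q,q_1,\dots,q_r\in[1,\infty]$ with $1/q=\sum_l1/q_l$. We call $F$ regular if it is $C$-regular.
\end{definition}

Here is the outline. Multiplied by $nd$, the estimation error has the form $\Psi=\langle Z,f\rangle-\dive f$ for a vector field $f$. Bounding the $nd$ terms of the divergence separately is too crude. We write instead $\dive f=\E_\xi\langle\xi,\D f[\xi]\rangle$, and use that $\|\xi\|_\op$ is only of order $\sqrt n$. Together with \eqref{eq:reg}, this shows that $\Psi$ has a gradient of size $\sqrt{nd}$ and a bounded Hessian. Such a function concentrates at scale $\sqrt{nd}$, even if $Z$ is discrete. A cumulant expansion and a parity argument then give $|\E\Psi|\le Cd$.

\section{Precision matrix estimation using transformed and generated samples}\label{sec:da}

We return to \eqref{eq:R} and allow both kinds of augmentation at once. Let $G=[G',G'']$, where $G'$ holds $m'$ transformed samples and $G''$ holds $m''$ generated samples. Either block may be empty.

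\begin{assumption}[Transformed samples]\label{H3}
$m'\le Ln$ and $G'=\cA(X,W)+\Xi$. Here $W\in\R^{d\times m'}$ is standard Gaussian and independent of $X$, $\Xi$ is an arbitrary fixed matrix, and $\cA$ is a known linear map with $\|\cA(H,H')\|_\Frob\le L\|[H,H']\|_\Frob$.
\end{assumption}

Random pairs $(\cA,\Xi)$ independent of $(X,W)$, such as random masks and indices, are covered by conditioning. We call the scheme \emph{sign-invariant} if, for every $\mathbf X\in\R^{d\times n}$, the law of $G'G'^\top$ at $X=\mathbf X$ is unchanged when one column of $\mathbf X$ changes sign. This is automatic if $m'=0$. We set $\fs=0$ for sign-invariant schemes, and $\fs=\max_{k,i}|\E Z_{ki}^3|$ otherwise.

\begin{assumption}[Generated samples]\label{H4}
Given $(X,W)$, the columns of $G''$ are i.i.d.\ copies of a vector $g$. On $\mathsf A$ the following hold.
\begin{enumerate}
\item[(i)] $S:=\E[gg^\top\mid X,W]=\Gamma(C_X)+\Lambda(X)$. The known map $\Gamma\succeq0$ is $L$-regular on $\mathsf S_{2K}$. The known map $\Lambda$ is measurable, with $0\preceq\Lambda(X)\preceq L\Id$.
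\item[(ii)] For every $B$ with $\|B\|_\op\le1$ and every $p\ge2$, the conditional $L^p$ norm of $g^\top Bg-\tr(BS)$ is at most $L(\sqrt{pd}+p)$.
\end{enumerate}
\end{assumption}

The setting of \cite[Theorem 2]{MHD} is the case $m'=0$, $\Gamma(M)=\beta M$, $\Lambda=\Lambda_G$. Its smoothness and stability assumptions are not needed here. Appendix~\ref{app:hyp} gives the details and justifies Table~\ref{tab}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|c|}
\hline
&Scheme&Artificial sample&Bound on $\Delta$\\
\hline\hline
GDA&Any generator independent of $X$&arbitrary&$0$\\
&Gaussian, linear shrinkage&$\mathrm N(0,\beta C_X+\Lambda_0)$&$0$\\
&Gaussian, smooth nonlinear shrinkage&$\mathrm N(0,h(C_X))$&$0$\\
&Mixture with fitted bounded centroids&$\sum_lw_l\mathrm N(\mu_l(X),\Lambda_0)$&$C/d$\\
\hline\hline
TDA&Noise, mask, salt and pepper, rotation&$A_jX_{I_j}+B_jW_j$&$0$\\
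&Mixup&$w_jX_{I_j}+(1-w_j)X_{I'_j}$&$C\fs/\sqrt n$\\
\hline
\end{tabular}
\caption{The remainder $\Delta$ of Theorem~\ref{thm:main}. No relation between $\Sigma$ and $\Lambda_0$, $A_j$ or $B_j$ is required. For TDA, $L$ is bounded if each sample is used a bounded number of times. Indices drawn i.i.d.\ uniformly cost a power of $\log n$.}\label{tab}
\end{table}

To define the estimate, let $\alpha=m''/N$ and $\bD=N^{-1}(XX^\top+G'G'^\top)+\lambda\Id$. Take $\Gamma=\Lambda=0$ if $m''=0$. Let $\fb\in(0,1]$ be the unique solution of $\varphi(\fb)=1$, where
\begin{equation}\label{eq:phi}
\varphi(b)=b+\frac bN\tr\big(S(\bD+\alpha bS)^{-1}\big),\qquad\text{and set}\qquad \bar R=(\bD+\alpha\fb S)^{-1}.
\end{equation}
The derivative of $\bD+\alpha b\,\Gamma(C_X)$ with respect to $X$ is
\[
J_b[H]=\frac1N\sym\big(HX^\top+\cA(H,0)G'^\top\big)+\frac{\alpha b}n\,\D\Gamma(C_X)\big[\sym(HX^\top)\big].
\]
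We apply \eqref{eq:H} to $\bar R$ with $\fb$ and $\Lambda(X)$ held fixed:
\begin{align}
\hat\Phi&=\frac{n-d-1}{nd}\tr(\bar RC_X^{-1})-\frac1{nd}\E_\xi\big\langle\xi,\bar RJ_\fb[\xi]\bar RC_X^{-1}X\big\rangle,\label{eq:Phi}\\
\hat\cE_\Aug&=\frac1d\tr R_\Aug^2-2\hat\Phi+\hat\tau .\notag
\end{align}
For example, if $\Gamma(M)=\beta M$ and $G'_j=A_jX_{I_j}+B_jW_j$, the identities \eqref{eq:wick} below give
\begin{align*}
\hat\Phi={}&\frac{n-d-1}{nd}\tr(\bar RC_X^{-1})-\Big(\frac nN+\alpha\beta\fb\Big)\frac{(\tr\bar R)^2+\tr\bar R^2}{nd}\\
&-\frac1{ndN}\sum_{j=1}^{m'}G_j'^\top\big\{\tr(\bar RA_j)\Id+\bar RA_j^\top\big\}\bar RC_X^{-1}X_{I_j}.
\end{align*}
In the setting of \cite{MHD}, only the first line is present.

\begin{theorem}\label{thm:main}
Assume H\ref{H1} to H\ref{H4}, and let $\lambda\ge0$ satisfy $\lambda+n/N\ge1/L$. Fix any deterministic matrix $\bar\Lambda$ with $0\preceq\bar\Lambda\preceq L\Id$. Then for all $t\in[0,1]$,
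\[
\PA\big(|\hat\cE_\Aug-\cE_\Aug|\ge t+\Delta\big)\le Ce^{-c\,nd\,t^2},\qquad
\Delta=C\Big(\frac{\|\Lambda(X)-\bar\Lambda\|_1}{d}+\frac{\fs}{\sqrt n}\Big).
\]
In particular, one can take $\Delta=0$ if $\Lambda$ is constant and the scheme is sign-invariant.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The matrix $\bar\Lambda$ enters only the bound, not the estimate. In the setting of \cite{MHD} we have $\fs=0$, and the choice $\bar\Lambda=\bar\Lambda_G$ gives $\Delta\le Cd^{-1/2}\|\Lambda_G(X)-\bar\Lambda_G\|_\Frob$. So the mean of $\Delta$ is at most a constant times the second term of \eqref{eq:old}, and the third term has disappeared. Moreover, any regular function of $C_X$ can be placed in $\Gamma$, where it contributes nothing to $\Delta$, however much it fluctuates.

A union bound gives a guarantee for tuning.

\begin{corollary}
Consider $M$ pairs (scheme, $\lambda$) to which Theorem~\ref{thm:main} applies with $\Delta=0$, and let $\hat\jmath$ minimize $\hat\cE_\Aug^{(j)}$. If $u\ge0$ and $u+\log M\le c\,nd$, then with probability at least $1-Ce^{-u}-Ke^{-n/K}$,
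\[
\cE_\Aug^{(\hat\jmath)}\le\min_{j\le M}\cE_\Aug^{(j)}+C\sqrt{\frac{u+\log M}{nd}} .
\]
\end{corollary}

For Gaussian data, H\ref{H3} and H\ref{H4} can be replaced by a Lipschitz condition. Below, Lipschitz constants and the Wasserstein distance $W_1$ refer to the Frobenius norm.

\begin{theorem}\label{thm:gauss}
Assume H\ref{H1} and H\ref{H2} with $Z$ Gaussian, and let $\lambda\ge1/L$. Let $\hat\cE=d^{-1}\tr R_\Aug^2-2\cH(T)+\hat\tau$ and $v=\E[(\hat\cE-\cE_\Aug)^2\mathbf 1_{\mathsf A}]$, with $T$ chosen as follows.
\begin{enumerate}
\item[(i)] Suppose $G=\gamma(X,\zeta)$, where $\zeta$ is independent of $X$ and $\gamma(\cdot,\zeta)$ is $L$-Lipschitz. Take $T=R_\Aug$, at fixed $\zeta$. Then $v\le C/(nd)$.
\item[(ii)] Suppose $G\sim\nu_X^{\otimes m}$ given $X$, and $W_1(\nu_{\mathbf X}^{\otimes m},\nu_{\mathbf Y}^{\otimes m})\le\sqrt m\,L_G\|\mathbf X-\mathbf Y\|_\Frob$ for all $\mathbf X,\mathbf Y$. Take $T=\E[R_\Aug\mid X]$. Then $v\le C\{1/(nd)+L_G^2/n+m/d^2\}$.
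\end{enumerate}
\end{theorem}

The condition in (ii) is the first half of the smoothness assumption of \cite{MHD}. For Gaussian data with $d\asymp n\asymp m$ and bounded $L_G$, it alone gives a consistent estimate. The proof is in Appendix~\ref{app:rest}.

\section{A matching lower bound}\label{sec:lower}

An augmentation scheme is here any Markov kernel that produces $G$, and possibly auxiliary variables, from $X$. An estimate may use all these variables.

\begin{theorem}\label{thm:lower}
Fix $\lambda>0$, any augmentation scheme and any estimate $\hat\cE$. For every $t\in(0,2/\lambda^2]$ there is $s\in[\lambda/4,\lambda/2]$ such that, for Gaussian data with $\Sigma=s\Id$,
\[
\Prob\big(|\hat\cE-\cE_\Aug|\ge t\big)\ge\tfrac14\exp\big(-\lambda^4nd\,t^2/16\big).
\]
\end{theorem}

Thus the exponent $nd\,t^2$ in Theorems~\ref{thm:shrink} and \ref{thm:main} is optimal up to a constant factor, for each scheme and each fixed $\lambda>0$. The proof is in Appendix~\ref{app:rest}.

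\section{Conclusion}

The quadratic error of a data-augmented precision matrix estimator can be estimated at the optimal rate $1/\sqrt{nd}$, with no relation between the augmentation and the eigenvectors of $\Sigma$. Some restrictions remain. As in \cite{MHD}, the sample covariance must be well conditioned, which excludes $d>n$. The entries of $Z$ must be independent, so we do not treat the variant with dependent coordinates discussed in the appendix of \cite{MHD}. For non-Gaussian data, the non-smooth part $\Lambda(X)$ of a generator still contributes to $\Delta$, and H\ref{H3} excludes nonlinear transformations of the samples.

\begin{thebibliography}{99}\small
\bibitem{Adamczak} R. Adamczak. A note on the Hanson--Wright inequality for random vectors with dependencies. \emph{Electron. Commun. Probab.} 20, 2015.
\bibitem{AW} R. Adamczak and P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. \emph{Probab. Theory Related Fields} 162, 2015.
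\bibitem{BZ} P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.} 49, 2021.
\bibitem{Bishop} C. M. Bishop. Training with noise is equivalent to Tikhonov regularization. \emph{Neural Comput.} 7, 1995.
\bibitem{BGP} T. Bodnar, A. K. Gupta and N. Parolya. Direct shrinkage estimation of large dimensional precision matrix. \emph{J. Multivariate Anal.} 146, 2016.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CCV} M. Chalvidal, F. Coeurdoux and E. Vanden-Eijnden. Covariance shrinkage via stochastic interpolation. arXiv:2606.07382, 2026.
\bibitem{Chatterjee} S. Chatterjee. A generalization of the Lindeberg principle. \emph{Ann. Probab.} 34, 2006.
\bibitem{Chouard} C. Chouard. Quantitative deterministic equivalent of sample covariance matrices with a general dependence structure. arXiv preprint, 2022.
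\bibitem{FGRS} M. Fathi, L. Goldstein, G. Reinert and A. Saumard. Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. \emph{Ann. Statist.} 50, 2022.
\bibitem{Haff} L. R. Haff. An identity for the Wishart distribution with applications. \emph{J. Multivariate Anal.} 9, 1979.
\bibitem{JLS} D. Jekel, W. Li and D. Shlyakhtenko. Tracial smooth functions of non-commuting variables and the free Wasserstein manifold. arXiv:2101.06572, 2021.
\bibitem{KKP} A. Khorunzhy, B. Khoruzhenko and L. Pastur. Asymptotic properties of large random matrices with independent entries. \emph{J. Math. Phys.} 37, 1996.
\bibitem{KZ} Y. Klochkov and N. Zhivotovskiy. Uniform Hanson--Wright type concentration inequalities for unbounded entries via the entropy method. \emph{Electron. J. Probab.} 25, 2020.
\bibitem{KI} T. Kubokawa and A. Inoue. Estimation of covariance and precision matrices under scale-invariant quadratic loss in high dimension. \emph{Electron. J. Stat.} 8, 2014.
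\bibitem{LC} C. Louart and R. Couillet. Concentration of measure and large random matrices with an application to sample covariance matrices. arXiv preprint, 2018.
\bibitem{MDH} L. Morisset, A. Durmus and A. Hardy. Characterizing the generalization error of random feature regression with arbitrary data-augmentation. arXiv:2605.10290, 2026.
\bibitem{MHD} L. Morisset, A. Hardy and A. Durmus. Non-asymptotic analysis of data augmentation for precision matrix estimation. arXiv:2510.02119, 2025.
\bibitem{RV} M. Rudelson and R. Vershynin. Smallest singular value of a random rectangular matrix. \emph{Comm. Pure Appl. Math.} 62, 2009.
\bibitem{SD} T. Stark and N. D\"ornemann. Quantitative resolvent calculus for sample covariance matrices. arXiv:2610.33087, 2026.
\bibitem{Tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\appendix

\section{Justification of the hypotheses}\label{app:hyp}

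\subsection{Regular maps}

\begin{lemma}\label{lem:calc}
The following hold with constants independent of the dimensions.
\begin{enumerate}
\item[(i)] Sums, products and sub-blocks of regular maps are regular. If $F$ is regular and $F_0$ satisfies the derivative bounds \eqref{eq:reg}, then $F\circ F_0$ is regular, even if $F_0$ is unbounded.
\item[(ii)] $M\mapsto M^{-1}$ is regular on $\{M:\|M^{-1}\|_\op<C\}$.
\item[(iii)] Let $h\in C_c^\infty(\R)$. Then $M\mapsto h(M)$ is regular on symmetric matrices, and $U\mapsto h(UU^\top)$ and $U\mapsto h(UU^\top)U$ are regular on $\R^{d\times n}$. Here the constants depend only on $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply the Leibniz and Fa\`a di Bruno formulas. To a group $P\subset\{1,\dots,r\}$ of directions assign the exponent $1/q_P=\sum_{l\in P}1/q_l$. Then use H\"older's inequality for products, and \eqref{eq:reg} for compositions.

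(ii) Up to sign, the $r$-th derivative is the sum of the products $M^{-1}H_{\pi(1)}M^{-1}\cdots H_{\pi(r)}M^{-1}$ over permutations $\pi$. H\"older's inequality applies to each.

(iii) Write $h(M)=\int\hat h(s)e^{\mathrm isM}\,\mathrm ds$, where $\hat h$ is a Schwartz function. By Duhamel's formula, the $r$-th derivative of $e^{\mathrm isM}$ is $(\mathrm is)^r$ times an average of products of the $H_l$ and unitary matrices. Its $q$-norm is thus at most $|s|^r\prod_l\|H_l\|_{q_l}$, which proves the first claim. The other two maps are blocks of the functions $h(x^2)$ and $xh(x^2)$, evaluated at $\left(\begin{smallmatrix}0&U\\U^\top&0\end{smallmatrix}\right)$.
\end{proof}

\subsection{Discussion of H\ref{H2} to H\ref{H4}}

\textbf{Conditioning.} Under H\ref{H1} and $d\le n$, a net argument bounds $\|C_X\|_\op$ by a constant outside an event of exponentially small probability. After enlarging $K$, the content of H\ref{H2} is thus the lower bound on the spectrum that is assumed in \cite{MHD}. It holds, for instance, if the entries of $Z$ are i.i.d.\ and $d/n$ is bounded away from one \cite{RV}.

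\textbf{The setting of \cite{MHD}.} That paper calls the centered columns of $G$ sub-Gaussian. The property verified in its Appendix~A and used in its proofs is Lipschitz concentration: all $1$-Lipschitz functions of $g$ are sub-Gaussian around their means, with parameter $\sigma_G$. We read its assumption in this sense. By \cite{Adamczak}, a centered vector with this property satisfies
\[
\|g^\top Bg-\E g^\top Bg\|_{L^p}\le C_0\sigma_G^2\big(\sqrt p\,\|B\|_\Frob+p\|B\|_\op\big),
\]
with $C_0$ universal. This gives H\ref{H4}(ii). The map $M\mapsto\beta M$ is regular on $\mathsf S_{2K}$, and $\Lambda_G$ is assumed bounded in \cite{MHD}, so H\ref{H4}(i) holds as well.

\textbf{GDA.} A generator independent of $X$ is represented by $\Xi$, provided it produces at most $Ln$ samples. Gaussian generators with bounded covariance satisfy H\ref{H4}(ii) by the last display. If $h\ge0$ is smooth on $(0,\infty)$, then $\Gamma(M)=h(M)$ is regular on $\mathsf S_{2K}$ by Lemma~\ref{lem:calc}. So is any average of maps $M\mapsto AMA^\top$ with $\|A\|_\op$ bounded, which includes $M\mapsto\operatorname{diag}(M)$.

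For the mixture in Table~\ref{tab}, take $\Gamma=0$ and $\bar\Lambda=\Lambda_0$. Then $\|\Lambda(X)-\bar\Lambda\|_1\le\max_l|\mu_l(X)|^2$. Also, $g^\top Bg$ is the sum of a bounded term, a conditionally Gaussian linear term and a Gaussian quadratic form, so H\ref{H4}(ii) holds.

\textbf{TDA.} Let $G'_j=A_jX_{I_j}+B_jW_j$ with $\|A_j\|_\op,\|B_j\|_\op\le a$. Noise injection has $A_j=\Id$. A mask has a diagonal projection $A_j$ and $B_j=0$, and salt and pepper has the same $A_j$ with $B_j=\sigma(\Id-A_j)$. If each index is used at most $k$ times, then $\cA$ has norm at most $a\sqrt{2k}$. Changing the signs of $X_i$ and of all $W_j$ with $I_j=i$ leaves $G'G'^\top$ unchanged, so these schemes are sign-invariant. For mixup, convexity bounds the norm of $\cA$ by $\sqrt k$.

If $O(n)$ indices are drawn i.i.d.\ uniformly, then $k=O(\log n)$ with probability at least $1-n^{-10}$, by Chernoff's bound. Since our constants are polynomial in $L$, this costs a power of $\log n$.

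There is a reason to treat TDA separately from H\ref{H4}. Given $X$, a noisy copy of a uniformly chosen sample has projection at least $|X_1|$ on the direction of $X_1$, with probability at least $1/(2n)$. Its squared sub-Gaussian parameter is therefore typically at least of order $d/\log n$. The constant $\sigma_G$ of \cite{MHD} is thus unbounded for this scheme in high dimension.

\section{Proof of Theorem \ref{thm:shrink}}\label{app:stein}

\subsection{A concentration bound for smooth functions}

Independent sub-Gaussian variables need not satisfy Lipschitz concentration with a dimension-free constant. The next lemma is a substitute, proved by the entropy method \cite{BLM}. Related bounds appear in \cite{AW} under Sobolev-type inequalities and for polynomials, and in \cite{KZ} for quadratic forms.

\begin{lemma}\label{lem:conc}
Let $z_1,\dots,z_M$ be independent and centered, with $\E e^{z_a^2/K^2}\le2$. Let $\Psi\in C^2(\R^M)$ satisfy $|\nabla\Psi|\le\ell$ and $|\partial_a^2\Psi|\le1$ for all $a$. Then
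\[
\log\E e^{s(\Psi-\E\Psi)}\le Cs^2(\ell^2+M)\qquad\text{for }|s|\le c .
\]
\end{lemma}

\begin{proof}
Freeze all coordinates but one, call it $z$, and let $\psi(z)$ be the resulting function. Write $\psi(z)=\psi(0)+wz+r(z)$, where $w=\psi'(0)$ and $|r(z)|\le z^2/2$. The function $\kappa(s)=\log\E e^{s(\psi-\E\psi)}$ is convex and nonnegative. Since $z$ is sub-Gaussian and $r(z)$ is sub-exponential, the Cauchy--Schwarz inequality gives $\kappa(s)\le Cs^2(w^2+1)$ for $|s|\le c$.

Let $\nu$ be the law of $z$ tilted by $e^{s\psi}$, and let $\mathsf h$ be its relative entropy with respect to the law of $z$. By convexity, after decreasing $c$,
\[
\mathsf h=s\kappa'(s)-\kappa(s)\le\kappa(2s)-2\kappa(s)\le Cs^2(w^2+1).
\]
The variational formula for entropy gives $\E_\nu z^2\le K^2(\mathsf h+\log2)$. Since $|w|\le|\psi'(z)|+|z|$, we obtain $\mathsf h\le Cs^2(\E_\nu\psi'^2+1+\mathsf h)$. For $c$ small enough, the last term can be moved to the left side. This means that
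\[
\operatorname{Ent}(e^{s\psi})\le Cs^2\,\E\big[(\psi'^2+1)e^{s\psi}\big].
\]
By subadditivity of entropy, $\operatorname{Ent}(e^{s\Psi})\le Cs^2(\ell^2+M)\E e^{s\Psi}$. Equivalently, the derivative of $s^{-1}\log\E e^{s\Psi}$ is at most $C(\ell^2+M)$. Integrating from $0$ to $s$ proves the claim.
\end{proof}

\subsection{Concentration of the Stein--Haff functional}

For fixed matrices of compatible sizes,
\begin{equation}\label{eq:wick}
\E_\xi\langle\xi,A\xi B\rangle=\tr A\,\tr B,\qquad \E_\xi\langle\xi,A\xi^\top B\rangle=\tr(AB^\top).
\end{equation}
For a vector field $f$ on $\R^{d\times n}$ we have $\dive f=\E_\xi\langle\xi,\D f[\xi]\rangle$. Moreover,
\[
\D_X(C_X^{-1}X)[\xi]=C_X^{-1}\xi-n^{-1}C_X^{-1}(\xi X^\top+X\xi^\top)C_X^{-1}X .
\]
After multiplication by $T$, the three terms contribute $n$, $-d$ and $-1$ times $\tr(TC_X^{-1})$ to the divergence. This proves the second equality in \eqref{eq:H}. Formula \eqref{eq:HR} follows in the same way from $\D_XR_X[\xi]=-n^{-1}R_X\sym(\xi X^\top)R_X$.

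If $\cL_0:\R^{d\times n}\to\R^{d\times k}$ is linear, $k\le Cn$ and $\|\cL_0H\|_\Frob\le C\|H\|_\Frob$, then
\begin{equation}\label{eq:net}
\E_\xi\|\cL_0\xi\|_\op^2\le Cn .
\end{equation}
Indeed, for unit vectors $u,v$, the variable $u^\top(\cL_0\xi)v$ is centered Gaussian with variance at most $C$. The operator norm is at most twice the maximum of these variables over a pair of $1/4$-nets, which involves at most $9^{d+k}$ pairs.

Fix a smooth function $\omega:\R\to[0,1]$ that equals $1$ on $[1/K,K]$ and has support in $(1/(2K),2K)$. Set
\[
\chi(x)=\omega(x)/x,\qquad \tilde C_X=\Id+\omega(C_X)(C_X-\Id).
\]
Then $\tilde C_X\in\mathsf S_{2K}$ for every $X$. On the open set $\{C_X\in\mathsf S_K\}$ we have $\tilde C_X=C_X$ and $\chi(C_X)=C_X^{-1}$. By Lemma~\ref{lem:calc}, the matrices $\tilde C_X$, $\omega(C_X)$ and $\chi(C_X)X/\sqrt n$ are regular functions of $X/\sqrt n$ on all of $\R^{d\times n}$.

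The next result includes transformed samples, as these are needed for Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:stein}
Assume H\ref{H1} to H\ref{H3}, and let $V=n^{-1/2}[X,G']$. Let $T=T(V)$, where $T:\R^{d\times(n+m')}\to\R^{d\times d}$ is regular, and compute $\cH(T)$ at fixed $W$. Let $\fs_T=0$ if $\E_WT$ is an even function of each column of $X$, and $\fs_T=\max_{k,i}|\E Z_{ki}^3|$ otherwise. Then for $t\in[0,1]$,
\begin{align}
\Prob\big(|\tr T-\E\tr T|\ge dt\big)&\le2e^{-c\,nd\,t^2},\label{eq:trace}\\
\PA\big(|\cH(T)-d^{-1}\tr(\Sigma^{-1}T)|\ge t+C\fs_T/\sqrt n\big)&\le Ce^{-c\,nd\,t^2}.\label{eq:stein}
\end{align}
\end{proposition}

\begin{proof}
We have $V=n^{-1/2}\{\cL(Z,W)+[0,\Xi]\}$, where the linear map $\cL(Z,W)=[\Sigma^{1/2}Z,\cA(\Sigma^{1/2}Z,W)]$ has norm at most $C$. The maps
\[
F(V)=\Sigma^{-1/2}T\chi(C_X)X/\sqrt n,\qquad \Theta(V)=\Sigma^{-1}T\omega(C_X)
\]
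are regular by Lemma~\ref{lem:calc}. Let $f(Z,W)=\sqrt n\,F(V)$ and
\[
\Psi=\langle Z,f\rangle-\dive_Zf=n\tr\Theta(V)-\E_\xi\big\langle\xi,\D F(V)[\cL(\xi,0)]\big\rangle .
\]
The divergence is invariant under the linear change of variables $X=\Sigma^{1/2}Z$. Hence
\begin{equation}\label{eq:Psi}
\Psi=nd\,\big\{d^{-1}\tr(\Sigma^{-1}T)-\cH(T)\big\}\qquad\text{on }\mathsf A .
\end{equation}

\textbf{Fluctuations.} Let $h$ be a unit direction in the variables $(Z,W)$, and let $\dot V=n^{-1/2}\cL h$. Then $\|\dot V\|_\Frob\le Cn^{-1/2}$. Apply \eqref{eq:reg} to $\D\Theta$ with exponent $2$, and to $\D^2F$ with exponents $(\infty,2)$. With \eqref{eq:net}, this gives
\[
|\D\Psi[h]|\le C\Big(n\sqrt d+\E_\xi\big[\|\xi\|_\Frob\|\cL(\xi,0)\|_\op\big]\Big)\|\dot V\|_\Frob\le C\sqrt{nd}.
\]
Next apply \eqref{eq:reg} with $q=1$, to $\D^2\Theta$ with exponents $(2,2)$ and to $\D^3F$ with exponents $(\infty,2,2)$. This gives
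\[
|\D^2\Psi[h,h]|\le C\Big(n+\E_\xi\big[\|\xi\|_\op\|\cL(\xi,0)\|_\op\big]\Big)\|\dot V\|_\Frob^2\le C .
\]
There are $d(n+m')\le Cnd$ independent coordinates. Lemma~\ref{lem:conc}, applied to $\Psi/C$, and Chernoff's bound yield
\begin{equation}\label{eq:fluct}
\Prob\big(|\Psi-\E\Psi|\ge nd\,t\big)\le2e^{-c\,nd\,t^2},\qquad t\in[0,1].
\end{equation}
The function $n\tr T(V)$ obeys the same derivative bounds, which proves \eqref{eq:trace}.

\textbf{Mean.} Let $a=(k,i)$ index the entries of $Z$. By \eqref{eq:reg}, every partial derivative of $f_a$ of order $r\in\{1,\dots,5\}$ is bounded by $Cn^{(1-r)/2}$. We use the third-order cumulant expansion \cite{KKP}: for a $C^3$ function $\psi$,
\[
\Big|\E[Z_a\psi(Z_a)]-\E\psi'(Z_a)-\tfrac12\E[Z_a^3]\,\E\psi''(Z_a)\Big|\le C\sup|\psi'''| .
\]
It follows by Taylor expansion of $\psi$, $\psi'$ and $\psi''$ at $0$. Apply it to each $f_a$, conditionally on the other coordinates, and sum over the $nd$ entries. We get
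\begin{equation}\label{eq:cum}
\Big|\E\Psi-\tfrac12\sum_a\E[Z_a^3]\,\E\partial_a^2f_a\Big|\le Cd .
\end{equation}
In general $|\E\partial_a^2f_a|\le Cn^{-1/2}$.

Suppose now that $\E_WT$ is even in each column. The $i$-th column of $\E_Wf$ is $\Sigma^{-1/2}(\E_WT)\chi(C_X)X_i$, which is odd in $Z_i$. So for $a=(k,i)$, the function $u(Z)=\partial_a^2\E_Wf_a$ is odd in $Z_i$. Let $Z_i'$ be an independent copy of $Z_i$. Following Lindeberg's method \cite{Chatterjee}, replace the $d$ entries of $Z_i$ one at a time by those of $-Z_i'$. The first two moments match, and the third derivatives of $u$ are bounded by $Cn^{-2}$. By Taylor's formula, each replacement changes the expectation by at most $Cn^{-2}$. After all replacements the expectation is $-\E u(Z)$. Therefore $|\E\partial_a^2f_a|\le Cd/n^2\le C/n$.

In both cases, \eqref{eq:cum} gives $|\E\Psi|/(nd)\le C/n+C\fs_T/\sqrt n$. With \eqref{eq:Psi} and \eqref{eq:fluct}, this proves \eqref{eq:stein} with an extra term $C_1/n$ in the threshold. To remove it, apply that bound with $t/2$ when $t\ge2C_1/n$. When $t<2C_1/n$, we have $nd\,t^2\le4C_1^2$, and \eqref{eq:stein} is trivial for $c\le1/(4C_1^2)$ and $C\ge e$.
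\end{proof}

\subsection{Conclusion of the proof of Theorem \ref{thm:shrink}}

Take $m'=0$. The maps $(\tilde C_X+\bD)^{-1}$, $\tilde C_X^{-1}$ and the constant map $\Sigma^{-1}$ are regular, uniformly in $\bD\succeq0$. They are even in each column, so \eqref{eq:stein} applies to them with $\fs_T=0$. On $\mathsf A$ we have
\[
\cH(\Sigma^{-1})=\tfrac{n-d-1}{nd}\tr(\Sigma^{-1}C_X^{-1}),\qquad \hat\tau=\tfrac{n-d-1}n\cH(C_X^{-1}),
\]
and therefore
\begin{equation}\label{eq:taudec}
\hat\tau-\tfrac1d\tr\Sigma^{-2}=\tfrac{n-d-1}{n}\big\{\cH(C_X^{-1})-\tfrac1d\tr(\Sigma^{-1}C_X^{-1})\big\}+\big\{\cH(\Sigma^{-1})-\tfrac1d\tr\Sigma^{-2}\big\}.
\end{equation}
It follows that
\begin{equation}\label{eq:tau}
\PA\big(|\hat\tau-d^{-1}\tr\Sigma^{-2}|\ge t\big)\le Ce^{-c\,nd\,t^2},\qquad t\in[0,1].
\end{equation}
Since $\hat\cE_X-\cE_X=2\{d^{-1}\tr(\Sigma^{-1}R_X)-\cH(R_X)\}+\hat\tau-d^{-1}\tr\Sigma^{-2}$, the theorem follows from \eqref{eq:stein} and \eqref{eq:tau}. \qed

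\section{A conditional deterministic equivalent for the generated samples}\label{app:equiv}

In this appendix we condition on $(X,W)$ and work on $\mathsf A$. Then $\bD$ and $S$ are deterministic, and
\[
\bD\succeq\big(\lambda+n/(KN)\big)\Id\succeq c\,\Id,\qquad \|S\|_\op\le C .
\]
If $\mu_k\ge0$ are the eigenvalues of $\bD^{-1/2}S\bD^{-1/2}$, then $\varphi(b)-b=N^{-1}\sum_kb\mu_k/(1+\alpha b\mu_k)$ is nondecreasing. Also $\varphi(0)=0$ and $\varphi(1)\ge1$. So $\fb$ exists, is unique, and satisfies
\begin{equation}\label{eq:stab}
|b-\fb|\le|\varphi(b)-1|\qquad\text{for all }b\in[0,1].
\end{equation}

\begin{proposition}\label{prop:equiv}
Under the assumptions of Theorem~\ref{thm:main}, on $\mathsf A$ and for $t\in[0,1]$,
\[
\Prob\Big(d^{-1}\big|\tr\big(\Sigma^{-1}(R_\Aug-\bar R)\big)\big|\ge t+C/N\;\Big|\;X,W\Big)\le2e^{-c\,Nd\,t^2}.
\]
\end{proposition}

\begin{proof}
If $m''=0$, then $R_\Aug=\bar R$. Otherwise, write $R=R_\Aug$, let $g_j$ be the columns of $G''$, and let $R_j$ be $R$ with $g_j$ replaced by $0$. All these resolvents have norm at most $C$. Fix $B$ with $\|B\|_\op\le C$, and put
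\[
x_j=N^{-1}g_j^\top R_jg_j\ge0,\qquad y_j=N^{-1}g_j^\top R_jBR_jg_j .
\]
Let $\bar x_j,\bar y_j$ be their expectations over $g_j$. Both are bounded by $Cd/N\le C$.

\textbf{Fluctuations.} By the Sherman--Morrison formula, $\tr(BR)=\tr(BR_j)-y_j/(1+x_j)$. Moreover,
\[
\Big|\frac{y_j}{1+x_j}-\frac{\bar y_j}{1+\bar x_j}\Big|\le|y_j-\bar y_j|+C|x_j-\bar x_j| .
\]
Neither $R_j$ nor $\bar x_j,\bar y_j$ depend on $g_j$. By H\ref{H4}(ii), the $j$-th Doob martingale difference of $\tr(BR)$ therefore has conditional $L^p$ norm at most $C(\sqrt{pd}+p)/N$, for all $p\ge2$. By the moment characterization of sub-gamma variables \cite[Theorem 2.3]{BLM}, its conditional log-Laplace transform is at most $Cs^2d/N^2$ for $|s|\le cN$. Summing over $j\le m''\le N$ gives
\begin{equation}\label{eq:mart}
\Prob\big(|\tr(BR)-\E\tr(BR)|\ge dt\big)\le2e^{-c\,Nd\,t^2},\qquad \Var\tr(BR)\le Cd/N .
\end{equation}
The same bounds hold with $R_1$ in place of $R$.

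\textbf{Mean.} Let $b_0=\E[(1+x_1)^{-1}]$, $R_0=(\bD+\alpha b_0S)^{-1}$ and $\eta=g_1^\top R_0BR_1g_1$. The law of total variance, H\ref{H4}(ii) and \eqref{eq:mart} give $\Var\eta\le Cd$ and $\Var x_1\le Cd/N^2$. Also, $\E\|R-R_1\|_1\le C\,\E|g_1|^2/N\le Cd/N$. We have
\[
R_0-R=R\Big(N^{-1}\sum_jg_jg_j^\top-\alpha b_0S\Big)R_0,\qquad Rg_1=\frac{R_1g_1}{1+x_1}.
\]
By exchangeability of the $g_j$,
\[
\E\tr\big(B(R_0-R)\big)=\alpha\Cov\Big(\eta,\frac1{1+x_1}\Big)+\alpha b_0\,\E\tr\big(SR_0B(R_1-R)\big).
\]
Since $x\mapsto(1+x)^{-1}$ is $1$-Lipschitz on $[0,\infty)$, we obtain
\begin{equation}\label{eq:mean}
\big|\E\tr\big(B(R_0-R)\big)\big|\le Cd/N .
\end{equation}
Taking $B=S$ gives $|\E x_1-N^{-1}\tr(SR_0)|\le Cd/N^2$. By Taylor's formula, $|b_0-(1+\E x_1)^{-1}|\le\Var x_1$. Hence $|\varphi(b_0)-1|\le Cd/N^2$, and \eqref{eq:stab} yields $\|R_0-\bar R\|_\op\le C|b_0-\fb|\le C/N$. We conclude by taking $B=\Sigma^{-1}$ in \eqref{eq:mart} and \eqref{eq:mean}.
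\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The matrix $\bar R$ need not be regular, because it involves $\Lambda(X)$ and $\fb$. We compare it with a regular map in which both are replaced by deterministic values. Write $\rho=d^{-1}\|\Lambda(X)-\bar\Lambda\|_1$.

\subsection{A regular version of the resolvent}

Let $\tilde S=\Gamma(\tilde C_X)+\bar\Lambda$. For $b\in[0,1]$, set
\[
P_b=\frac nN\tilde C_X+\alpha b\tilde S+\lambda\Id,\qquad T_b=\big(P_b+N^{-1}G'G'^\top\big)^{-1}.
\]
We have $P_b\succeq c\,\Id$ everywhere. By the Schur complement formula, $T_b$ is the upper left block of the inverse of
\[
\begin{pmatrix}P_b&G'/\sqrt N\\-G'^\top/\sqrt N&\Id\end{pmatrix}.
\]
The symmetric part of this matrix is at least $c\,\Id$, so its inverse has norm at most $C$. As a function of $V=n^{-1/2}[X,G']$, the matrix satisfies the derivative bounds \eqref{eq:reg}. By Lemma~\ref{lem:calc}, $T_b$ and $\tilde ST_b$ are regular on the whole space, uniformly in $b$ and $\lambda$.

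Since $T_b$ depends only on $C_X$ and $G'G'^\top$, the function $\E_WT_b$ is even in each column when the scheme is sign-invariant. Thus $\fs_{T_b}\le\fs$.

\subsection{Concentration of $\fb$}

Let $\tilde\varphi(b)=b+bN^{-1}\tr(\tilde ST_b)$. The function $\E\tilde\varphi$ is continuous, vanishes at $0$, and is at least $1$ at $b=1$. Choose a deterministic $b^*\in(0,1]$ with $\E\tilde\varphi(b^*)=1$.

On $\mathsf A$ we have $T_b=(\bD+\alpha b\tilde S)^{-1}$ and $\|S-\tilde S\|_1=d\rho$. The resolvent identity then gives $|\varphi(b^*)-\tilde\varphi(b^*)|\le C\rho$. By \eqref{eq:stab},
\[
|\fb-b^*|\le|\tilde\varphi(b^*)-\E\tilde\varphi(b^*)|+C\rho .
\]
Set $\epsilon=|\fb-b^*|+\rho$. Applying \eqref{eq:trace} to $\tilde ST_{b^*}$ and using $d\le N$, we get
\begin{equation}\label{eq:eps}
\PA(\epsilon\ge t+C\rho)\le2e^{-c\,nd\,t^2},\qquad t\in[0,1].
\end{equation}

\subsection{Comparison of the two functionals}

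Let $T=T_{b^*}$. We show that on $\mathsf A$,
\begin{equation}\label{eq:comp}
d^{-1}\|\bar R-T\|_1+|\hat\Phi-\cH(T)|\le C\epsilon .
\end{equation}
The matrix $B=T^{-1}-\bar R^{-1}=\alpha(b^*\tilde S-\fb S)$ satisfies $\|B\|_1\le Cd\epsilon$, and $\bar R-T=TB\bar R$. This bounds the first term of \eqref{eq:comp}. It also bounds the difference between the trace terms of \eqref{eq:H} and \eqref{eq:Phi}.

For the derivative terms, note that $\D_XT[\xi]=-TJ_{b^*}[\xi]T$ on $\mathsf A$. Write $J=J_\fb[\xi]$, $J^*=J_{b^*}[\xi]$ and $\xi^\sharp=[\xi,\cA(\xi,0)]$. Then
\begin{equation}\label{eq:split}
\bar RJ\bar R-TJ^*T=TB(\bar RJ\bar R)+(TJT)B\bar R+T(J-J^*)T .
\end{equation}
Both $\bar R^{-1}$ and $T^{-1}$ dominate $N^{-1}G'G'^\top$, so $\|\bar RG'\|_\op+\|TG'\|_\op\le C\sqrt N$. Also $\|X\|_\op\le C\sqrt n$. With the regularity of $\Gamma$, this gives
\[
\|\bar RJ\bar R\|_\op+\|TJT\|_\op\le Cn^{-1/2}\|\xi^\sharp\|_\op,\qquad \|J-J^*\|_\op\le C\epsilon\,n^{-1/2}\|\xi\|_\op .
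\]
So the matrix in \eqref{eq:split} has $\|\cdot\|_1$ norm at most $Cd\epsilon\,n^{-1/2}\|\xi^\sharp\|_\op$. Since $\|C_X^{-1}X\|_\op\le C\sqrt n$, the bound \eqref{eq:net} yields
\[
\big|\E_\xi\big\langle\xi,(\bar RJ\bar R-TJ^*T)C_X^{-1}X\big\rangle\big|\le Cd\epsilon\,\E_\xi\|\xi^\sharp\|_\op^2\le Cnd\,\epsilon .
\]
This proves \eqref{eq:comp}.

\subsection{Conclusion of the proof of Theorem \ref{thm:main}}

Expand the square in $\cE_\Aug$ and use \eqref{eq:comp}. On $\mathsf A$,
\begin{align*}
|\hat\cE_\Aug-\cE_\Aug|\le{}&\frac2d\big|\tr\big(\Sigma^{-1}(R_\Aug-\bar R)\big)\big|+2\Big|\frac1d\tr(\Sigma^{-1}T)-\cH(T)\Big|\\
&+C\epsilon+\Big|\hat\tau-\frac1d\tr\Sigma^{-2}\Big| .
\end{align*}
The four terms are controlled by Proposition~\ref{prop:equiv}, \eqref{eq:stein}, \eqref{eq:eps} and \eqref{eq:tau}, each applied with $t/C$ in place of $t$. A union bound gives the theorem with an extra term $C/N\le C/n$ in the threshold. It is removed as at the end of the proof of Proposition~\ref{prop:stein}. \qed

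\section{Proofs of Theorems \ref{thm:gauss} and \ref{thm:lower}}\label{app:rest}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
We use the second-order Stein formula \cite{BZ}. For a standard Gaussian vector $Z$ and a Lipschitz vector field $f$, it states that
\[
\E\big(\langle Z,f\rangle-\dive f\big)^2=\E|f|^2+\E\tr\big((\D f)^2\big)\le\E|f|^2+\E\|\D f\|_\Frob^2 .
\]
Let $T(X)$ be $\ell$-Lipschitz with $\|T\|_\op\le C$, and take $f(Z)=\Sigma^{-1/2}T\chi(C_X)X$. This field is Lipschitz, and $|f|^2\le Cnd$. Its Jacobian is the sum of two operators. The one that differentiates $T$ has rank at most $d^2$ and norm at most $C\ell\sqrt n$. The other has rank at most $nd$ and norm at most $C$. By \eqref{eq:Psi},
\begin{equation}\label{eq:L2}
\E\Big[\big(\cH(T)-d^{-1}\tr(\Sigma^{-1}T)\big)^2\mathbf 1_{\mathsf A}\Big]\le C\Big(\frac1{nd}+\frac{\ell^2}n\Big).
\end{equation}
Applied to $\Sigma^{-1}$ and $\tilde C_X^{-1}$, for which $\ell\le Cn^{-1/2}$, this and \eqref{eq:taudec} show that $\hat\tau$ contributes at most $C/(nd)$ to $v$.

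We have $\|R_\Aug[X,G]\|_\op^2\le N/\lambda$. Differentiating \eqref{eq:R} then shows that $R_\Aug$ is a $2\lambda^{-3/2}N^{-1/2}$-Lipschitz function of $[X,G]$. In case (i), $\ell\le Cn^{-1/2}$, and \eqref{eq:L2} applied conditionally on $\zeta$ proves the claim.

In case (ii), coupling $\nu_{\mathbf X}^{\otimes m}$ and $\nu_{\mathbf Y}^{\otimes m}$ as in \cite{MHD} gives $\ell\le C(n^{-1/2}+L_G)$. It remains to replace $T$ by $R_\Aug$ in the trace. Changing one column of $G$ changes $R_\Aug$ by a matrix of rank at most two and norm at most $1/\lambda$. By the Efron--Stein inequality, the conditional variance of $d^{-1}\tr(\Sigma^{-1}R_\Aug)$ given $X$ is at most $Cm/d^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use Le Cam's two-point method. Let $\delta=\lambda^2t/2\le1$, $\theta_0=2/\lambda$ and $\theta_1=(1+\delta)\theta_0$. Let $\Prob_j$ be the law of all the observed variables when the data are Gaussian with $\Sigma^{-1}=\theta_j\Id$. Let $\cE_j=d^{-1}\|R_\Aug-\theta_j\Id\|_\Frob^2$. Since $d^{-1}\tr R_\Aug\le1/\lambda=\theta_0/2$, every outcome satisfies
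\[
\cE_1-\cE_0=(\theta_1-\theta_0)\big(\theta_0+\theta_1-2d^{-1}\tr R_\Aug\big)\ge\delta\theta_0^2=2t .
\]
The events $\{|\hat\cE-\cE_j|<t\}$, $j=0,1$, are therefore disjoint. The augmentation kernel is the same under both laws, so
\[
\mathrm{KL}(\Prob_0\|\Prob_1)=\frac{nd}2\big(\delta-\log(1+\delta)\big)\le\frac{nd\,\delta^2}4=\frac{\lambda^4nd\,t^2}{16}.
\]
The Bretagnolle--Huber inequality \cite[Chapter 2]{Tsybakov} states that $\Prob_0(\mathsf E^c)+\Prob_1(\mathsf E)\ge\frac12e^{-\mathrm{KL}(\Prob_0\|\Prob_1)}$ for every event $\mathsf E$. Taking $\mathsf E=\{|\hat\cE-\cE_0|<t\}$ proves the claim for $s=1/\theta_0$ or $s=1/\theta_1$.
\end{proof}

\end{document}
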